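# A Polynomial Time Approximation Scheme for the Assignment Problem with Extra Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We are given a bipartite graph with $n$ vertices on each side and polynomially many linear inequalities on its edges, with coefficients in $[-1,1]$. For every fixed $\epsilon>0$ we give a randomized polynomial time algorithm with the following guarantee. If some perfect matching satisfies the inequalities, the algorithm finds a *perfect matching of the same graph* that violates each of them by at most $\epsilon n$. The rounding procedure of Arora, Frieze and Kaplan leaves $o(n)$ vertices unmatched, and no rounding of their linear program can avoid unmatched vertices in general.

We deduce quasi-polynomial time additive approximation schemes for quadratic assignment with arbitrary forbidden pairs, and for aligning two graphs so that every vertex has few mismatches. The second scheme runs in polynomial time on graphs of bounded VC dimension. We also show that error $n^{1-\delta}$ is NP-hard to achieve, and that under randomized Gap-ETH the exponent of the running time must depend on $\epsilon$.

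## 1 Introduction

Let $G=(V_1,V_2,E)$ be a bipartite graph with $|V_1|=|V_2|=n$, and let $V=V_1\cup V_2$. Its *assignment polytope* $P$ is the set of solutions of

$$\sum_{e\ni v}x_e=1\quad\forall v\in V,\qquad x_e\ge 0\quad\forall e\in E. \tag{1}$$

The vertices of $P$ are the perfect matchings of $G$; we identify a matching with its incidence vector. Arora, Frieze and Kaplan [AFK02] introduced the *Assignment Problem with Extra Constraints* (APEC): find a perfect matching $M$ of $G$ with

$$AM\ge b. \tag{2}$$

Throughout, $A$ has $K$ rows and entries in $[-1,1]$.

APEC is NP-hard. For $K=\mathrm{poly}(n)$, the procedure of [AFK02] rounds a fractional solution to a matching with $n-o(n)$ edges that satisfies (2) up to $o(n)$. If $G$ is complete, the leftover vertices can be paired arbitrarily. In other graphs they are a real obstacle. Let $G$ be a cycle of length $2n$, and ask for exactly $n/2$ of its odd-numbered edges. The linear program is feasible, but both perfect matchings miss the target by $n/2$.

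So the linear program does not tell us whether (2) can be met even approximately. We show that APEC nevertheless has a polynomial time approximation scheme on every bipartite graph, with the assignment constraints satisfied exactly.

The idea is to learn from the failure of rounding. We round long fractional paths in independent segments and then move to the nearest perfect matching. If this repair is expensive on average, its dual solutions combine to reveal many small vertex sets that an unknown solution rarely crosses. There are $O_\epsilon(\log K)$ such sets. Guessing their crossing edges would take quasi-polynomial time, but we prove that a *constant* number of bits per set is enough. We add this information to the linear program and start again. After a constant number of rounds the repair is cheap.

### 1.1 Related Work

For constant $K$, the algebraic method of Mulmuley, Vazirani and Vazirani [MVV87] finds perfect matchings with prescribed, polynomially bounded, integer weights. Papadimitriou and Yannakakis [PY00] used it to approximate multi-objective problems. These randomized algorithms take time $n^{\Omega(K)}$. Deterministic approximations for a single equation are studied in [E22, DEW23].

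Other results relax the matching or restrict the graph. Grandoni et al. [GRSZ14] give approximation schemes for matchings under constantly many budgets. Chekuri, Vondrák and Zenklusen [CVZ11] round a slightly scaled-down fractional matching with Chernoff-type concentration. In both cases the output need not be perfect. Hogan, Scott and Tsarev [HST26] round the uniform fractional matching of a complete graph with error $O(K^2)$. Dahan et al. [DGNN26] speed up the quadratic assignment algorithm of [AFK02] when the VC dimension is bounded. We know of no earlier approximation scheme, even a quasi-polynomial one, for perfect matchings of an arbitrary bipartite graph under polynomially many constraints.

Several of our tools have known sources. Rounding alternating paths piece by piece is from [AFK02], and exhaustive sampling is from [AKK99]. Lemma 9.1 is a partial coloring lemma in the style of Lovett and Meka [LM15]. It uses the Gaussian projection of Rothvoss [R17] and a dimension count as in [MW00]. Section 3 draws on the cut profiles of [HKNR98] and the detection sets of [K00, FM06].

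### 1.2 Perfect Matchings with Extra Linear Constraints

Our main result is proved in Section 5.

**Theorem 1.1** *For every $\epsilon>0$ there are a constant $C(\epsilon)$ and a randomized polynomial time algorithm with the following property. Given a feasible instance of APEC on any bipartite graph $G$, with $n\ge C(\epsilon)\ln 2K$, it returns with probability at least $1/2$ a perfect matching $M$ of $G$ such that, in every row,*

$$AM\ge b-\epsilon n.$$

**Remarks:** (i) The output can be checked, so repetition reduces the failure probability. (ii) If $K\le n^c$ for a fixed $c$, the condition on $n$ excludes only instances with bounded $n$, which can be solved by enumeration. (iii) The degree of the polynomial depends on $\epsilon$ and is very large.

Neither the linear error nor the dependence of the degree on $\epsilon$ is an artifact of the method.

**Theorem 1.2** *Consider feasible instances of APEC in which $K\le n$ and $G$ is a disjoint union of cycles.*

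*(a) For every fixed $\delta>0$ it is NP-hard to find a perfect matching with $AM\ge b-n^{1-\delta}$.*

*(b) Under randomized Gap-ETH, no algorithm finds a perfect matching with $AM\ge b-\epsilon n$ in time $f(\epsilon)n^{O(1)}$, for any function $f$.*

### 1.3 Arrangement Problems

The first application extends the main approximation theorem of [AFK02] from complete to arbitrary bipartite graphs.

**Theorem 1.3** *Fix $d$ and $c$. Let $G$ be bipartite, and let $p_1,\dots,p_J$, where $J\le n^c$, be polynomials in the edge variables, of degree at most $d$ and with coefficients in $[-1,1]$. Suppose some perfect matching satisfies all the inequalities $p_j\ge b_j$. Then a perfect matching of $G$ satisfying all of $p_j\ge b_j-\epsilon n^d$ can be found in randomized time $n^{O(\log n/\epsilon^2)+O_\epsilon(1)}$.*

For $d=2$ this includes quadratic assignment in which each item has its own list of permitted positions.

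Forbidden pairs also arise in problems that have none in their input. Let two $n$-vertex graphs have adjacency matrices $(a_{ij})$ and $(a'_{ij})$. The *local cost* of a bijection $\pi$ is

$$\max_i\ |\{j: a_{ij}\ne a'_{\pi(i)\pi(j)}\}|.$$

Its minimum is one of the operator norm distances of Gervens and Grohe [GG22]. Leftover vertices cannot be placed arbitrarily here, because a single vertex determines the cost.

**Theorem 1.4** *A bijection whose local cost is within $\epsilon n$ of the minimum can be found in randomized time $n^{O(\log n/\epsilon^2)+O_\epsilon(1)}$. If the neighborhood systems of both graphs have VC dimension at most $\Delta$, the time is $n^{O(\Delta/\epsilon^2)+O_\epsilon(1)}$.*

## 2 Distance to the Assignment Polytope

**Notation:** An edge *crosses* a vertex set if it has exactly one end in it. We write $\mathrm{dist}(y,P)=\min_{z\in P}\|y-z\|_1$. Given a potential $\psi:V\to\mathbb R$, we put $\omega_e=\psi(u)-\psi(v)$ for each edge $e=uv$ with $u\in V_1$. The *variation* of $f:V\to\mathbb R$ is

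$$\tau(f)=\max_{z\in P}\sum_{uv\in E}z_{uv}|f(u)-f(v)|.$$

If $Y\in\{0,1\}^E$, then $\|Y-z\|_1$ is affine on $P$. So a perfect matching at distance $\mathrm{dist}(Y,P)$ from $Y$ can be found in polynomial time. We bound such distances by duality.

**Lemma 2.1** *Let $z\in P$, and let $y\ge0$ have $\|y\|_1=n$. There are a potential $\psi$ with $\tau(\psi)\le3n$ and numbers $c_e$ such that*

$$\mathrm{dist}(y,P)=\sum_e c_e,\qquad c_e\le\min\{\omega_e(z_e-y_e),\ |z_e-y_e|\}.$$

**Proof.** Dualizing the equations in (1) gives

$$\mathrm{dist}(y,P)=\max_\psi\sum_e\ \min_{w\ge0}\big(|w-y_e|+\omega_e(z_e-w)\big).$$

For an optimal $\psi$ every $\omega_e\le1$. The inner minimum is then $c_e=\omega_ez_e-\bar\omega_ey_e$, where $\bar\omega_e=\max\{\omega_e,-1\}$. Both bounds on $c_e$ follow from $\omega_e\le\bar\omega_e$ and $|\bar\omega_e|\le1$.

Since $\sum c_e\ge0$, every $z'\in P$ has $\omega\cdot z'=\omega\cdot z\ge\bar\omega\cdot y\ge-n$. As $|\omega_e|\le2-\omega_e$, we get $\sum z'_e|\omega_e|\le3n$. ∎

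## 3 Rounding Inside a Small Set

Let $H$ be a bipartite graph on a nonempty vertex set $X$ with $|X|\le m$. Call $B\subseteq X$ *admissible* if $|B|\le k$ and $H-B$ has a perfect matching. In our application $B$ is the set of vertices matched outside $X$. There may be about $m^k$ admissible sets. We show that they fall into a bounded number of classes whose members are almost interchangeable.

A set $S\subseteq X$ is *closed* if it contains all $H$-neighbors of $S\cap V_1$. Unions and intersections of closed sets are closed. Put

$$\sigma_B(S)=|(S\setminus B)\cap V_2|-|(S\setminus B)\cap V_1|.$$

If $S$ is closed, every perfect matching of $H-B$ has exactly $\sigma_B(S)$ edges crossing $S$.

Fix a set $Z\subseteq X$, called the *net*, and an integer $s$. For $Z'\subseteq Z$ let

$$\kappa_B(Z')=\min\{\sigma_B(S): S\text{ closed},\ S\cap Z=Z'\},$$

with $\min\emptyset=\infty$. This is a minimum cut computation. The *type* of $B$ is the function $Z'\mapsto\min\{s,\kappa_B(Z')\}$. There are at most $(s+1)^{2^{|Z|}}$ types.

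**Lemma 3.1** *For all $k\ge1$ and $0<\delta<1$ there are $s,\nu,m_0$ such that the following holds for $m\ge m_0$. Let $Z$ consist of $\nu$ independent uniform vertices of $X$. With probability at least $1-\delta$ the net is* good*, in this sense: for all admissible $B,B'$ of the same type and every perfect matching $N$ of $H-B$, some perfect matching $N'$ of $H-B'$ has $|N\triangle N'|\le\delta m$.*

**Proof.** Put

$$q=\Big\lfloor\frac{\delta m}{14k^2}\Big\rfloor,\quad s=\Big\lceil\frac{28k^2}{\delta}\Big\rceil+2k,\quad c=4(s+2k+2)+1,\quad h=\Big\lfloor\frac{q^2}{8cm}\Big\rfloor.$$

For large $m$ we have $q,h=\Omega_{k,\delta}(m)$ and $m/q+2k\le s$.

*Step 1: a property of the net.* Call a path *alternating* if its edges lie in the union of two matchings, each leaving at most $k+2$ vertices of $X$ exposed. Choose alternating paths on $q$ vertices one after another, each having at least $q/2$ vertices outside the earlier ones, until this is impossible. We get at most $2m/q$ paths. Their union $C$ contains more than $q/2$ vertices of every alternating path on $q$ vertices. These paths are used only in the analysis.

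Cut each chosen path into blocks of $h$ consecutive vertices and a shorter remainder. There are at most $2m/h$ blocks. For a suitable $\nu=\nu(k,\delta)$, the net meets every block with probability at least $1-\delta$. Assume that it does. We claim:

$(*)$ *If $S,S'$ are closed, $S\cap Z=S'\cap Z$, and $\sigma_B(S),\sigma_B(S')\le s$ for an admissible $B$, then $S\triangle S'$ contains no alternating path on $q$ vertices.*

A matching with at most $k+2$ exposed vertices crosses each of $S,S'$ at most $s+2k+2$ times. So $S\triangle S'$ meets each chosen path in at most $c$ intervals. These intervals avoid $Z$, so each has fewer than $2h$ vertices. Thus $S\triangle S'$ has at most $(2m/q)\cdot c\cdot2h\le q/2$ vertices in $C$, which proves $(*)$.

*Step 2: a potential.* Given $B,B',N$, let $N'$ be a perfect matching of $H-B'$ nearest to $N$. Suppose that $|N\triangle N'|>\delta m$. We show that $B$ and $B'$ have different types.

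The matching $N'$ minimizes $\|w-N\|_1$ over all $w\ge0$ with the degrees of $N'$. So there is a potential $\psi$ such that, for each edge $e$, the value $N'_e$ minimizes $|w-N_e|-\omega_ew$ over $w\ge0$. Hence $\omega_e\le1$ on all edges, and

$$\omega_e=1\text{ on }N'\setminus N,\qquad\omega_e\le-1\text{ on }N\setminus N',\qquad\omega_e\ge-1\text{ on }N\cap N'.$$

Direct $N'\setminus N$ from $V_1$ to $V_2$, and $N\setminus N'$ the other way. Then $\psi$ drops by at least $1$ along each of these edges. So $N\triangle N'$ consists of at most $k$ directed paths, which we call *strands*. The longest strand has more than $14kq$ edges.

Let $\mathcal D$ be the digraph with an arc from $V_1$ to $V_2$ for every edge of $H$, and a reverse arc for every edge of $N'$. Along an arc of $\mathcal D$ the potential drops by at most $1$. Every directed path of $\mathcal D$ is alternating: its edges from $V_1$ to $V_2$, together with the edges of $N'$ disjoint from them, form a matching of size at least $|N'|-1$.

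The level sets

$$L_\theta=\{u\in X\cap V_1:\psi(u)\ge\theta\}\cup\{v\in X\cap V_2:\psi(v)\ge\theta-1\}$$

are closed, and

$$\int\sigma_{B'}(L_\theta)\,d\theta=\sum_{e\in N'}(1-\omega_e)\le m.$$

So every interval of length $q$ contains a $\theta$ with $\sigma_B(L_\theta)\le m/q+2k\le s$.

Remove the first $q$ and the last $q$ vertices of the longest strand. On the rest, $\psi$ spans an interval of length at least $(14k-2)q\ge6(k+1)q$. We can therefore choose $\theta_1>\dots>\theta_{k+1}$ with $\sigma_B(L_{\theta_i})\le s$, such that the *bands* $J_i=[\theta_i-2q,\theta_i+2q]$ are disjoint and lie in this interval. We say that a vertex is above, in, or below a band according to its potential.

Let $Z_i=L_{\theta_i}\cap Z$, and let $S_i$ be the smallest closed set attaining $\kappa_B(Z_i)$. Since $\sigma_B$ is modular, $S_i\cap S_{i+1}$ also attains $\kappa_B(Z_i)$. Hence $S_1\subseteq\dots\subseteq S_{k+1}$. Property $(*)$ applies to each pair $S_i,L_{\theta_i}$.

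*Step 3: choosing a band.* A strand enters a closed set only by edges of $N'$, and leaves it only by edges of $N$. An entry into $S_i$ is *central* if both ends of its edge are in $J_i$. A strand is *exceptional for $i$* if it has a central entry into $S_i$ and all its vertices below $J_i$ lie in $S_i$. By nestedness, such a strand has no central entry into $S_{i'}$ for $i'>i$. So each strand is exceptional for at most one index.

Fix an index $i$ with no exceptional strand, and write $S,\theta,J$ for $S_i,\theta_i,J_i$. Every central entry is followed by an exit. Entries and exits alternate, so each strand has at least as many exits as central entries.

The longest strand has strictly more. Its first $q$ vertices are above $J$, and by $(*)$ one of them is in $S$. Its last $q$ vertices are below $J$, and by $(*)$ one of them is outside $S$. Therefore

$$\sigma_B(S)>\#\{\text{edges of }N\cap N'\text{ crossing }S\}+\#\{\text{central entries}\}. \tag{3}$$

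*Step 4: a cheaper cut for $B'$.* Let $Q^+$ be the set of last vertices of directed paths of $\mathcal D$ that start above $J$ and avoid $S$. Let $Q^-$ be the set of first vertices of directed paths that end below $J$ and lie inside $S$. Paths with one vertex are allowed.

A path of the first kind has fewer than $q$ vertices, since otherwise its first $q$ vertices would lie in $L_\theta\setminus S$, contrary to $(*)$. So $\psi>\theta+q$ on $Q^+$. In the same way $\psi<\theta-q$ on $Q^-$. Both sets lie in $S\triangle L_\theta$ and so avoid $Z$. No arc goes from $Q^+$ to $Q^-$.

Put $\tilde S=(S\cup Q^+)\setminus Q^-$. An arc starting in $Q^+$ ends in $\tilde S$, and no arc goes from $S\setminus Q^-$ to $Q^-$. So every arc leaving $\tilde S$ also leaves $S$. In particular $\tilde S$ is closed, and $\tilde S\cap Z=Z_i$.

The set $\tilde S$ contains every vertex above $J$ and no vertex below $J$. An edge of $N'\setminus N$ that crosses $\tilde S$ is therefore a central entry into $S$. By (3),

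$$\kappa_{B'}(Z_i)\le\sigma_{B'}(\tilde S)<\sigma_B(S)=\kappa_B(Z_i)\le s.$$

Thus the types differ. ∎

For a type $\mathbf t$, let $P_X(\mathbf t)$ be the convex hull of the perfect matchings of the graphs $H-B$, over all admissible $B$ of type $\mathbf t$. Its points are the vectors $x=\sum_B\mu_Bx^B$, where $\mu$ is a probability vector and $x^B$ is a fractional perfect matching of $H-B$. In the variables $\mu_B$ and $\mu_Bx^B$ this is a linear program of size $m^{O(k)}$.

**Corollary 3.2** *For fixed $k$ and given $x\in P_X(\mathbf t)$, we can sample in polynomial time a matching $N$ with $\mathbf E[N]=x$. If the net is good, every outcome $N$ is within $\ell_1$-distance $\delta m$ of a nonnegative vector that has the same degrees as $x$.*

**Proof.** Decompose each $x^B$ into matchings and sample accordingly. Given the outcome $N$, let $N^B$ be a nearest perfect matching of $H-B$. The required vector is $\sum_B\mu_BN^B$. ∎

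## 4 Rounding Outside the Small Sets

Fix a rational $0<\eta\le1/10$, and put

$$\gamma=\eta^3/4,\qquad t=\lceil\eta^{-2}\ln2K\rceil.$$

In this section we are given $x\in P$, a set $U\subseteq V$, and a bound $\rho$ on the total $x$-weight of the edges crossing $U$. Put $W=\rho+2t$, and let $\ell$ be the largest even integer that is at most $\gamma^4n/(16W)$. We assume $\ell\ge1/\eta$. In this section and the next, constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

### 4.1 The thinning phase

**Lemma 4.1** *In expected polynomial time we can find $x'\in P$, differing from $x$ only on edges inside $U$, with $\|A(x'-x)\|_\infty=O(\eta n)$, such that the fractional edges of $x'$ inside $U$ form a forest after at most $t$ of them are deleted.*

**Proof.** Take the fractional edges of the current point inside $U$, and repeatedly remove vertices of degree at most one. Split the remaining graph at its vertices of degree at least three. This gives $d$ paths and cycles, which we call *threads*. If $d\le t$ we stop, since deleting one edge from each thread destroys all cycles.

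Otherwise, let $r_i$ be the least distance from $\{0,1\}$ of a value on thread $i$. Let $\chi_i$ alternate between $+1$ and $-1$ along this thread and vanish elsewhere. Choose its sign so that adding $r_i\chi_i$ makes some edge integral. We will add $\sum u_ir_i\chi_i$ to the current point, with $u\in[-1,1]^d$.

Preserving degrees imposes at most $2d/3$ homogeneous equations on $u$, one for each vertex of degree at least three. Fewer than $d/6$ threads have weight above $6n/d$, and for these we require $u_i=0$. A subspace of dimension at least $d/6$ remains. For every other thread, $\|Ar_i\chi_i\|_\infty\le6n/d$.

Lemma 9.1 gives a move that makes an edge integral in at least $d/48$ threads and changes every row by $O(n\sqrt{\ln(2K)/d})$. The new threads are unions of surviving old threads, so $d$ shrinks by a factor of at most $47/48$. We repeat. The errors form a geometric series with sum $O(n\sqrt{\ln(2K)/t})=O(\eta n)$. ∎

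**Remark:** To control bit lengths, fix a common denominator $D\ge n^3/\eta$ of the initial point. After each move, round every coordinate up or down to a multiple of $1/D$, preserving degrees. This is possible by integrality of flows. It keeps integral coordinates integral and adds negligible error.

### 4.2 Segments

A *segment* is a path with $\ell$ edges inside $U$, together with a vector $\chi$ that alternates between $+1$ and $-1$ along it, and a number $\alpha\in[2\eta,1-2\eta]$. We require $x'_e$ to be within $\eta$ of $\alpha$ where $\chi_e=1$, and within $\eta$ of $1-\alpha$ where $\chi_e=-1$. In particular $x'_e\ge\eta$ on a segment.

**Lemma 4.2** *We can find $T\le2n/\ell$ edge-disjoint segments with disjoint interiors, such that the other edges inside $U$ satisfy $\sum_e\min\{x'_e,1-x'_e\}=O(\eta n)$.*

**Proof.** Let $F$ be the forest from Lemma 4.1. The *load* of $v\in U$ is the weight of the edges at $v$ that cross $U$ or were deleted. The total load is at most $W$. For $S\subseteq U$, add the degree equations of the vertices of $S$, with sign $+$ on $V_1$ and $-$ on $V_2$. We find:

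$(**)$ *The signed sum of $x'$ over the edges of $F$ crossing $S$ differs from an integer by at most the load of $S$.*

Call $e\in F$ *heavy* if $x'_e\in[2\eta,1-2\eta]$. Let $F'$ consist of the edges that split their tree into two sides of load at least $\eta$ each. By $(**)$, $F'$ contains all heavy edges. It is connected within each tree of $F$. The sides hanging from distinct leaves of $F'$ are disjoint, so $F'$ has at most $W/\eta$ leaves. It therefore splits into at most $2W/\eta$ paths whose interior vertices have degree two in $F'$.

Cut each path into pieces of $\ell$ edges and a shorter remainder. Charge to each piece the load of its interior vertices and of the subtrees hanging from them off the path. These vertex sets are disjoint, so at most $W/\eta$ pieces have charge above $\eta$. Discard those pieces, and also the pieces with no heavy edge.

In a remaining piece choose a heavy edge $e$, and set $\alpha=x'_e$ and $\chi_e=1$. For another edge $e'$ of the piece, apply $(**)$ to the vertices between $e$ and $e'$ together with their hanging subtrees. It shows that $x'_{e'}$ is within $\eta$ of $\chi_{e'}\alpha$ modulo $1$. Since $\alpha\in[2\eta,1-2\eta]$, the piece is a segment.

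At most $3\ell W/\eta$ heavy edges lie outside the segments. As $|F|<2n$, the sum in the lemma is at most $4\eta n+t+3\ell W/\eta=O(\eta n)$. ∎

For segment $j$, let $\xi_j$ be the mean-zero random variable with the two values $-(\alpha_j-\eta)$ and $1-\alpha_j-\eta$. These variables are independent. Adding $\xi_j\chi_j$ to $x'$ moves every value on the segment into $[0,2\eta]\cup[1-2\eta,1]$. It also disturbs the degrees of the two ends.

### 4.3 The cost of repair

Orient each segment so that its $+1$ edges go from $V_2$ to $V_1$. Let $p=\lceil\eta\ell\rceil$. Let $I_j^1$ and $I_j^2$ be the first $p$ and the last $p$ interior vertices of segment $j$. Write $f(I)$ for the average of $f$ over $I$. With independent uniform signs $\zeta_j$, define

$$\mathcal F=\{f:V\to[-1,1]\ :\ \tau(f)\le n/\ell\},\qquad\Gamma_i=\mathbf E\sup_{f\in\mathcal F}\sum_j\zeta_jf(I^i_j).$$

**Lemma 4.3** *Suppose $\Gamma_1,\Gamma_2\le\eta^3n/\ell$. There is a nonnegative function $\Phi(\xi)$ with $\mathbf E\,\Phi\le27\eta n$ such that*

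$$\mathrm{dist}\Big(z+\sum_j\xi_j\chi_j,\ P\Big)\le\Phi(\xi)$$

*for every $z\in P$ that agrees with $x'$ on the segments.*

**Proof.** The vector $y=z+\sum\xi_j\chi_j$ is nonnegative, and $\|y\|_1=n$ because $\ell$ is even. Apply Lemma 2.1. Edges outside the segments have $c_e\le0$.

Take $a\in I_j^1$ and $a'\in I_j^2$, and let $u=\psi(a)-\psi(a')$. The at most $2p$ edges of segment $j$ before $a$ or after $a'$ have $c_e\le1$. Between $a$ and $a'$ the terms $\omega_e(z_e-y_e)$ telescope to $\xi_ju$. So the segment contributes at most $2p+\min\{\ell,\xi_ju\}$.

The potential is unbounded, so we replace it by bounded functions. Let $\lambda=\ell/\eta^2$ and $w(r)=2(1-\cos r)/r^2$, with $w(0)=1$. Then $0\le w(r)\le1$ and $1-w(r)\le|r|$. A minimum is at most a convex combination, so

$$\min\{\ell,\xi_ju\}\le\xi_ju\,w(u/\lambda)+\ell\big(1-w(u/\lambda)\big)\le2\lambda\xi_j\int_0^1\sin(ru/\lambda)\,dr+\eta^2|u|. \tag{4}$$

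Average (4) over independent uniform $a,a'$ and sum over $j$. Since $z_e\ge\eta$ on the segments, the last terms add up to at most $\eta^2\tau(\psi)/\eta\le3\eta n$. Also $2pT\le8\eta n$.

For $r\in[0,1]$, the functions $\pm\sin(r\psi/\lambda)$ and $\pm\cos(r\psi/\lambda)$ have variation at most $3n/\lambda\le n/\ell$, so they lie in $\mathcal F$. Expanding the sine of a difference shows that the distance is at most

$$\Phi(\xi)=11\eta n+4\lambda\sup_{f,g\in\mathcal F}\sum_j\xi_jf(I_j^1)g(I_j^2).$$

By Lemma 9.2 the supremum has expectation at most $2(\Gamma_1+\Gamma_2)$. Hence $\mathbf E\,\Phi\le11\eta n+16\eta n$. ∎

### 4.4 Finding new small sets

For $i\in\{1,2\}$, consider the following system in unknown functions $g_1,\dots,g_T:V\to[0,1]$.

$$\begin{aligned}
\sum_jg_j(I_j^i)&\ge2\gamma n/\ell,\\
\sum_jg_j(v)&\le\gamma^{-2}&&\forall v\in V,\\
\sum_j\sum_{uv\in E}z_{uv}|g_j(u)-g_j(v)|&\le2\gamma^{-2}n/\ell&&\forall z\in P.
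\end{aligned}\tag{5}$$

It can be solved in polynomial time, because maximum weight perfect matching separates the last family of constraints.

**Lemma 4.4** *If $\Gamma_i>\eta^3n/\ell$, then (5) is feasible.*

**Proof.** Let $f_\zeta$ attain the supremum in the definition of $\Gamma_i$. Put

$$\hat f_j(v)=\mathbf E[\zeta_jf_\zeta(v)],\qquad g_j=\max\{\hat f_j-\gamma,0\}.$$

Then $\sum_j g_j(I_j^i)\ge\Gamma_i-\gamma T\ge2\gamma n/\ell$.

Bessel's inequality gives $\sum_j\hat f_j(v)^2\le1$. So at most $\gamma^{-2}$ of the $g_j$ are nonzero at any vertex, which gives the second constraint. It also gives, for every edge $uv$,

$$\sum_j|g_j(u)-g_j(v)|\le2\gamma^{-2}\,\mathbf E|f_\zeta(u)-f_\zeta(v)|.$$

Multiply by $z_{uv}$, sum over the edges, and use $\tau(f_\zeta)\le n/\ell$. ∎

**Lemma 4.5** *From a solution of (5) we can compute polynomially many families of disjoint subsets of $U$ with these properties.*

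*(a) Each family has at most $2n/\ell$ sets, each of size at most $n/t$, and they cover at least $\gamma\eta n/2$ vertices.*

*(b) For every perfect matching $M^*$ there is a family such that at most $8\gamma^{-3}n/\ell$ edges of $M^*$ have both ends in $U$ and cross one of its sets.*

**Proof.** For $\theta\in[\gamma/4,\gamma/2]$ let $S_j=\{v:g_j(v)\ge\theta\}$. Only polynomially many sequences $(S_j)$ arise as $\theta$ varies. The first two constraints give

$$\sum_j|S_j\cap I_j^i|/p\ \ge\ 2\gamma n/\ell-\theta T\ \ge\ \gamma n/\ell,\qquad\sum_j|S_j|\le8\gamma^{-3}n.$$

Discard the sets larger than $n/t$. There are at most $8\gamma^{-3}t\le\gamma n/(2\ell)$ of them. The sets $I^i_j$ are disjoint, so the remaining $S_j$ cover at least $p\gamma n/(2\ell)\ge\gamma\eta n/2$ vertices of $U$. Intersect them with $U$, give each vertex to the first set containing it, and drop empty sets. This proves (a).

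By the third constraint, the number of edges of $M^*$ crossing $S_j$, summed over $j$ and averaged over $\theta$, is at most $(4/\gamma)\cdot2\gamma^{-2}n/\ell$. An edge inside $U$ that crosses a set of the family crosses some $S_j$. This proves (b). ∎

## 5 The Polynomial Time Approximation Scheme

Let $\eta$ be a sufficiently small absolute multiple of $\epsilon$, and let $\gamma,t$ be as in Section 4. Put

$$r_0=\lceil4/(\gamma\eta)\rceil,\qquad C_1=2(257\gamma^{-7})^{r_0},\qquad k=\lceil2C_1/\eta\rceil,\qquad\delta=\eta/C_1,\qquad m=n/t.$$

Nets and types are those of Lemma 3.1 for these $k,\delta,m$, applied to the induced graphs $G[X]$.

The algorithm keeps a family $\mathcal X$ of disjoint sets of size at most $m$, each with a net, and a number $\rho$. An edge is *external* if it crosses a member of $\mathcal X$. The first call is SEARCH$(\emptyset,0)$.

**SEARCH$(\mathcal X,\rho)$:** Let $U=V\setminus\bigcup\mathcal X$. For every way of giving each $X\in\mathcal X$ either a type $\mathbf t_X$ or the label *free*, do the following.

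1. Find $x\in P$ such that $Ax\ge b$, the external edges have weight at most $\rho$, and the restriction of $x$ to each typed $X$ lies in $P_X(\mathbf t_X)$. If there is none, go to the next labelling.
2. Compute $x'$ and the segments by Lemmas 4.1 and 4.2.
3. Form $y$ from $x'+\sum\xi_j\chi_j$ by replacing its restriction to each typed $X$ with an independent matching from Corollary 3.2. Round each coordinate of $y$ to the nearest integer, obtaining $Y$. Find a perfect matching $M$ nearest to $Y$. If $AM\ge b-\epsilon n$, return $M$ and halt.
4. If (5) is feasible for $i=1$ or $i=2$, take one solution. For each family $\mathcal X'$ from Lemma 4.5, draw fresh nets for its sets and call SEARCH$(\mathcal X\cup\mathcal X',\ \rho+8\gamma^{-3}n/\ell)$.

**Lemma 5.1** *If $C(\epsilon)$ is large enough, every call has $|\mathcal X|\le\rho\le C_1t\le\eta n$, and the expected running time is polynomial for fixed $\epsilon$.*

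**Proof.** Each level of recursion removes at least $\gamma\eta n/2$ vertices from $U$, so the depth is at most $r_0$. As $\ell\ge\gamma^4n/(32W)$, each level multiplies $W$ by at most $257\gamma^{-7}$. Hence $W\le C_1t$. Each level adds no more to $|\mathcal X|$ than to $\rho$.

The hypothesis $n\ge C(\epsilon)\ln2K$ makes $n/t$ as large as we wish in terms of $\epsilon$. This ensures $C_1t\le\eta n$, $m\ge m_0$, and $\ell\ge1/\eta$ at every level.

The number of types is $O_\epsilon(1)$, so a call tries $2^{O_\epsilon(t)}=(2K)^{O_\epsilon(1)}$ labellings. Each takes expected polynomial time and makes polynomially many calls. The depth is constant. ∎

**Proof of Theorem 1.1.** Fix a perfect matching $M^*$ with $AM^*\ge b$. We follow one branch of the search, along which $M^*$ has at most $\rho$ external edges. This holds in the first call.

Suppose it holds in the current call. For $X\in\mathcal X$, let $B_X$ be the set of vertices that $M^*$ matches outside $X$. Label $X$ free if $|B_X|>k$, and otherwise give it the type of $B_X$. Then $M^*$ is feasible in step 1. If step 4 makes recursive calls, Lemma 4.5(b) gives one in which the invariant still holds, and we follow it.

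The depth is bounded, so the branch reaches a call and a labelling for which (5) is infeasible for both $i$. By Lemma 4.4, the hypothesis of Lemma 4.3 holds there. We show that step 3 is then likely to succeed.

*The vector $y$ nearly satisfies the constraints.* Each row of $A(y-x')$ is a sum of independent mean-zero variables, one for each typed set and one for each segment. Their ranges have lengths at most $|X|$ and $\ell$ respectively. Each length is at most $n/t$, and their sum is at most $4n$. By Hoeffding's inequality, a row exceeds $4\eta n$ in absolute value with probability at most $2e^{-8\eta^2t}\le2(2K)^{-8}$. With Lemma 4.1, this gives

$$Ay\ge b-O(\eta n) \tag{6}$$

except with probability $1/128$.

*The vector $y$ is nearly integral.* It is integral inside the typed sets. The external edges have weight at most $\rho\le\eta n$. There are at most $2\rho/k$ free sets, with at most $2\rho m/k\le\eta n$ vertices in all. Inside $U$ we use Lemma 4.2 and the choice of the $\xi_j$. Thus

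$$\|y-Y\|_1=O(\eta n). \tag{7}$$

*The vector $y$ is near $P$.* Each net was drawn after its set was determined. So the sets of this branch whose nets are not good have expected total size at most $2\delta n$. Except with probability $1/4$, their total size is at most $8\delta n$.

Define $z$ from $x'$ as follows. Inside each typed set with a good net, use the vector of Corollary 3.2 that is close to the sampled matching. Elsewhere keep $x'$. Degrees are unchanged, so $z\in P$, and $z$ agrees with $x'$ on the segments. Moreover

$$\Big\|y-z-\sum_j\xi_j\chi_j\Big\|_1\le|\mathcal X|\,\delta m+8\delta n\le9\eta n.$$

By Lemma 4.3 and Markov's inequality, except with a further probability $1/8$,

$$\mathrm{dist}(y,P)=O(\eta n). \tag{8}$$

From (7) and (8), $\|M-Y\|_1=\mathrm{dist}(Y,P)=O(\eta n)$, and so $\|M-y\|_1=O(\eta n)$. Now (6) gives $AM\ge b-O(\eta n)\ge b-\epsilon n$.

Finally, stop the algorithm after sixteen times the bound on its expected running time. The total failure probability is at most $1/128+1/4+1/8+1/16<1/2$. ∎

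## 6 Approximating Arrangement Problems

Let $M^*$ be a perfect matching, and let $a_1,\dots,a_K\in[-1,1]^E$. By Hoeffding's inequality, some sequence $e_1,\dots,e_r$ of $r=O(\epsilon^{-2}\log2K)$ edges of $M^*$ gives estimates

$$\hat b_i=\frac nr\sum_{j\le r}a_i(e_j)\qquad\text{with}\qquad|\hat b_i-a_i\cdot M^*|\le\epsilon n/3\quad\forall i. \tag{9}$$

As in [AFK02], we try all $n^{O(r)}$ sequences of edges.

**Proof of Theorem 1.3.** Let $M^*$ be a solution. Write each homogeneous part of each $p_j$ as a multilinear form, with coefficients in $[-1,1]$, evaluated at $(x,\dots,x)$. Let the $a_i$ be all the linear forms obtained by fixing every argument but one to a single edge. There are $n^{O(1)}$ of them.

For estimates satisfying (9), apply Theorem 1.1 with error $\epsilon/3$ to the constraints $|a_i\cdot M-\hat b_i|\le\epsilon n/3$. We obtain $|a_i\cdot(M-M^*)|\le\epsilon n$ for all $i$. Replacing $M^*$ by $M$ one argument at a time gives $|p_j(M)-p_j(M^*)|\le d^2\epsilon n^d$. Now rescale $\epsilon$. ∎

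**Proof of Theorem 1.4.** For each pair $e=(i,i')$ define $a_e(j,j')=|a_{ij}-a'_{i'j'}|$. The local cost of a bijection $M$ is $\max_{e\in M}a_e\cdot M$. Guess the optimum $D$, and estimates $\hat b_e$ satisfying (9) for an optimal $M^*$.

Let $G$ consist of the pairs $e$ with $\hat b_e\le D+\epsilon n/3$. Impose $a_e\cdot M\le D+2\epsilon n/3$ for every edge $e$ of $G$. Then $M^*$ is a feasible perfect matching of $G$. Theorem 1.1, with error $\epsilon/3$, gives a perfect matching of $G$ whose local cost is at most $D+\epsilon n$.

For the second statement we shorten the sample as in [DGNN26]. Restricted to $M^*$, the vectors $a_e$ are symmetric differences of two neighborhoods, one from each graph. They form a set system of VC dimension $O(\Delta)$. So (9) can be achieved with $r=O((\Delta+1)/\epsilon^2)$, by [LLS01]. ∎

## 7 Lower Bounds

Randomized Gap-ETH [D16, MR17] asserts that there are $c,c'>0$ with the following property. No randomized algorithm running in time $2^{c'\mu}$ distinguishes satisfiable 3-CNF formulas with $\mu$ clauses from those in which every assignment falsifies at least $c\mu$ clauses.

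**Proof of Theorem 1.2.** Replace each clause by an equation saying that its three literals and two new Boolean variables sum to $3$. This can be met exactly when the clause is true.

Fix an integer $w\ge2$. For a variable with $o$ occurrences take a cycle of length $2ow$, whose two perfect matchings represent the two values. For each occurrence, reserve $w$ private edges in the matching that makes its literal true. Then $n=5\mu w$. Let $q_i(M)$ count the edges of $M$ reserved for equation $i$. The number $q_i(M)-3w$ is a multiple of $w$, and it vanishes exactly when the equation holds.

Split the clauses into $h$ groups of size at most $\lceil\mu/h\rceil$. For each group and each choice of signs, impose $\sum_i\pm(q_i(M)-3w)\ge0$, summing over the group. This gives $K\le h2^{\lceil\mu/h\rceil}$ constraints. They are feasible if the formula is satisfiable. If every assignment falsifies at least $u$ clauses, every perfect matching violates some constraint by at least $w\lceil u/h\rceil$.

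For (a), take $h=\mu$ and $u=1$, and let $w$ be a large enough power of $\mu$. Then $K\le2\mu\le n$ and $w>n^{1-\delta}$.

For (b), fix $h$, and take $u=c\mu$ and $w=h2^{\lceil\mu/h\rceil}$. Then $K\le n$, and the violation is at least $cn/(5h)$. An algorithm with running time $f(\epsilon)n^C$, used with $\epsilon=c/(6h)$, would distinguish the two cases in time $2^{C\mu/h}\mathrm{poly}(\mu)$. For large $h$ this contradicts the hypothesis. ∎

## 8 Conclusion

On every bipartite graph, the assignment constraints can be kept exact while polynomially many other constraints are met within $\epsilon n$. The linear program lacks only $O_\epsilon(\log(nK))$ bits of information about a solution, and the failures of rounding show which bits to guess.

We leave open whether the same holds in nonbipartite graphs, since both the thinning phase and the potentials use bipartiteness. It would also be interesting to derandomize the scheme, and to make its exponent polynomial in $1/\epsilon$.

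## 9 Two Probabilistic Lemmas

Besides Hoeffding's inequality we use two standard facts; see [BLM13].

- *Gaussian concentration.* If $g\sim N(0,\sigma^2I)$ and $F$ is $L$-Lipschitz, then $\Pr[|F(g)-\mathbf EF(g)|>a]\le2e^{-a^2/(2\sigma^2L^2)}$.
- *The contraction principle.* If $\phi$ is $1$-Lipschitz, then $\mathbf E\sup_u\sum_j\zeta_j\phi(u_j)\le\mathbf E\sup_u\sum_j\zeta_ju_j$, where $u$ ranges over any bounded set of vectors.

**Lemma 9.1** *Let $H\subseteq\mathbb R^d$ be a subspace of dimension at least $d/6$, and let $v_1,\dots,v_d\in[-\Lambda,\Lambda]^K$. In expected polynomial time we can find $u\in H\cap[-1,1]^d$ with at least $d/48$ coordinates equal to $+1$ and*

$$\Big\|\sum_iu_iv_i\Big\|_\infty\le12\Lambda\sqrt{2d\ln(200K)}.$$

**Proof.** Let $g\sim N(0,12^2I)$, and let $u(g)$ be its Euclidean projection onto the polytope $H\cap[-1,1]^d$. This map is odd and $1$-Lipschitz. Almost everywhere, its Jacobian is the orthogonal projection onto the directions of the smallest face containing $u(g)$. So its divergence is the dimension of that face. Gaussian integration by parts gives

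$$\mathbf E[\operatorname{div}u]=12^{-2}\,\mathbf E[g\cdot u(g)]\le d/12.$$

The face has dimension at least $d/6$ minus the number of coordinates equal to $\pm1$. So the expected number of these is at least $d/12$, and by symmetry the expected number equal to $+1$ is at least $d/24$. With probability at least $1/48$ there are at least $d/48$ of them.

Each coordinate of $\sum u_iv_i$ is a mean-zero $\Lambda\sqrt d$-Lipschitz function of $g$. By Gaussian concentration, the norm bound fails with probability at most $1/100$. A trial therefore succeeds with probability more than $1/100$.

The projection is a convex quadratic program. For rational data, it is affine on each of exponentially many polyhedra described with polynomially many bits. So sampling $g$ to polynomial precision changes the success probability negligibly. ∎

In Lemma 4.1 we use $v_i=Ar_i\chi_i$, except that $v_i=0$ for the threads where $u_i=0$ is required.

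**Lemma 9.2** *Let $\mathcal U,\mathcal V\subseteq[-1,1]^T$ be nonempty, and let $\xi_1,\dots,\xi_T$ be independent mean-zero variables in $[-1,1]$. Then*

$$\mathbf E\sup_{u\in\mathcal U,\,v\in\mathcal V}\sum_j\xi_ju_jv_j\ \le\ 2\,\mathbf E\sup_{u\in\mathcal U}\sum_j\zeta_ju_j+2\,\mathbf E\sup_{v\in\mathcal V}\sum_j\zeta_jv_j.$$

**Proof.** Each $\xi_j$ is a conditional expectation of a uniform sign. By Jensen's inequality we may replace $\xi$ by $\zeta$. Write $u_jv_j=\phi(u_j+v_j)-\phi(u_j-v_j)$, where $\phi(r)=r^2/4$ is $1$-Lipschitz on $[-2,2]$. Apply the contraction principle to each of the two terms, and split each resulting supremum into one over $u$ and one over $v$. ∎
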